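\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Existence of a Competitive Equilibrium under Weak and Pivotal Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Choo, Galichon, and Weber (2023) consider a continuous, balanced supply system for finitely many goods, with prices in a product of open intervals. Their main theorem gives an equilibrium for every price of a reference good under four conditions: weak substitutes, pivotal substitutes, responsiveness, and an ordering condition that produces a subsolution. We give a shorter proof, which needs only the first two conditions. It maximizes the sum of prices over a compact set and then applies the same argument with the signs reversed. No subsolution has to be constructed in advance, and there is no iteration, induction, or fixed point theorem. We illustrate how the two conditions are checked in matching and discrete choice models.
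\end{abstract}

\section{Introduction}

We revisit the existence of prices that clear a nonparametric supply system in which goods are substitutes. Given a finite set of goods $\Z$, a continuous supply map $Q$ on a product of open intervals, and target quantities $q$, the problem is to solve
\begin{equation}\label{eq:system}
Q(p)=q.
\end{equation}
The system is balanced, in the sense that total supply equals $\sum_z q_z$ at all prices. One equation is therefore redundant, and the price of a reference good $0$ is fixed in advance.

The main result of Chen, Choo, Galichon, and Weber (2023, theorem 1; CCGW hereafter) is that \eqref{eq:system} has a solution under weak substitutes, pivotal substitutes, responsiveness, and an ordering condition on the goods. Their proof rests on three inductions. The first uses the ordering to build a subsolution, that is, a price vector at which no good other than $0$ is in excess supply. The second shows that the Jacobi iteration started there is well defined and monotone. The third bounds the iterates, one good at a time.

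{\bf Contributions.}
Our first contribution is to replace these three inductions by one maximization. We start from arbitrary prices and raise them as far as possible, requiring only that no good \emph{whose price has been raised} be in excess supply. The starting point meets this requirement trivially, so no preliminary construction is needed. At the maximum, no good other than $0$ is in excess demand. Lowering prices from there by the symmetric rule clears every market. The only theorems used are those of Bolzano--Weierstrass and of the extreme value.

Our second contribution is a by-product: for a continuous, balanced system, weak and pivotal substitutes alone give existence. Responsiveness is implied by the remaining hypotheses. The ordering condition is not, so removing it makes the theorem strictly more general.

{\bf Related Literature.}
The argument draws on three lines of work. The first concerns the inversion of demand and supply systems. Berry (1994) proves existence in discrete choice models, and Berry, Gandhi, and Haile (2013) prove uniqueness under connected substitutes. The closest paper is CCGW, which contains the only earlier proof of their theorem that we know of. The pivotal substitutes property is theirs. Our inequality \eqref{eq:escape} adapts the estimate in the proof of their proposition 1, and they too use a reversal of signs. We do not rely on any of their results.

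The second is the order-theoretic study of nonlinear equations. Solving an equation by taking a maximal subsolution is the method of Perron (1923). Maps with the weak substitutes property were studied as off-diagonally antitone maps by Rheinboldt (1970), who analyzes monotone iterations, and as $Z$-functions by Tamir (1974). Tamir shows that a feasible complementarity problem for a continuous map of this kind is solved by its least feasible point. Our maximization is a variant of this extremal idea. Deducing boundedness from the behavior of a map as a subset of coordinates diverges is familiar from nonlinear Perron--Frobenius theory; see Gaubert and Gunawardena (2004, theorem 5).

The third is auction theory. For indivisible goods with gross substitutes valuations, an ascending phase followed by a descending phase reaches an equilibrium from arbitrary initial prices; see Murota, Shioura, and Yang (2016). Their analysis uses a Lyapunov function, which we do not have, but our two passes follow the same pattern. What we add is a combination of these ideas that proves the theorem of CCGW directly.

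{\bf Organization of the paper.}
Section \ref{sec:framework} sets out the model and the theorem. Sections \ref{sec:matching} and \ref{sec:choice} give two illustrations, and section \ref{sec:conclusion} has closing remarks. Appendix \ref{app:additional} states the one auxiliary proposition. The whole existence proof is in appendices \ref{app:prop} and \ref{app:thm}.

\section{General Framework}\label{sec:framework}

Let $\Z$ be a finite set containing a reference good $0$. Inequalities between vectors are read coordinatewise. For $S\subseteq\Z$, the vector $(p_S,r_{-S})$ agrees with $p$ on $S$ and with $r$ elsewhere. The setting is that of CCGW.

\begin{assumption}\label{ass:system}
Let $E=\prod_{z\in\Z}(L_z,U_z)$, where $-\infty\le L_z<U_z\le+\infty$, and let $q\in\R^{\Z}$.

$(i)$ The map $Q:E\to\R^{\Z}$ is continuous.

$(ii)$ The system is balanced: $\sum_{z\in\Z}Q_z(p)=\sum_{z\in\Z}q_z$ for every $p\in E$.
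\end{assumption}

We write $e(p)=Q(p)-q$ for excess supply, and $e_S(p)=\sum_{z\in S}e_z(p)$ for the total excess supply of a set of goods $S$.

\subsection{Existence}

We recall two definitions from CCGW and put each in the form used in the proof.

\begin{definition}[Weak substitutes]
Weak substitutes holds if each $Q_z$ is nondecreasing in $p_z$ and nonincreasing in every other price.
\end{definition}

\noindent
Changing one price at a time, we obtain, for $p,r\in E$ and $z\in\Z$,
\begin{equation}\label{eq:W}
p\le r\ \text{ and }\ p_z=r_z\quad\Longrightarrow\quad e_z(p)\ge e_z(r).\tag{W}
\end{equation}

\begin{definition}[Pivotal substitutes]
Pivotal substitutes holds around $q$ if, for every nonempty $\X\subsetneq\Z$ and all fixed prices of the goods in $\X$, we have $e_\X(p)<0$ once all the other prices are close enough to their upper bounds, and $e_\X(p)>0$ once they are all close enough to their lower bounds.
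\end{definition}

\noindent
Closeness is understood in the extended real line, and how close the prices must be may depend on $\X$ and on the fixed prices.\footnote{Under weak substitutes, $e_\X$ is monotone in the prices outside $\X$, so it does not matter how they approach their bounds. The set $\X$ must be proper because $e_\Z=0$.} Balance gives $e_S=-e_{\Z\setminus S}$. The property is therefore equivalent to the following: for every nonempty $S\subsetneq\Z$ and all fixed $r_{-S}\in\prod_{z\notin S}(L_z,U_z)$,
\begin{equation}\label{eq:P}
\begin{aligned}
e_S(p_S,r_{-S})&>0\quad\text{for all $p_S$ close enough to $U_S$,}\\
e_S(p_S,r_{-S})&<0\quad\text{for all $p_S$ close enough to $L_S$.}
\end{aligned}\tag{P}
\end{equation}
In words, a group of goods is in excess supply when all of its prices are high, and in excess demand when all of them are low.

\begin{theorem}\label{thm:existence}
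Let assumption \ref{ass:system} hold, and suppose that

$(i)$ $Q$ satisfies weak substitutes, and

$(ii)$ $Q$ satisfies pivotal substitutes around $q$.

\noindent
Then for every $\pi\in(L_0,U_0)$ there exists $p^*\in E$ such that $Q(p^*)=q$ and $p^*_0=\pi$.
\end{theorem}

\begin{proof}
The proof is in appendix \ref{app:thm}.
\end{proof}

The theorem follows from proposition \ref{prop:pass} in appendix \ref{app:additional}. The proposition says that, among the goods other than $0$, all excess demand can be removed without creating excess supply, and all excess supply can be removed without creating excess demand. Doing one after the other leaves neither.

Theorem 1 of CCGW has the same conclusion and two further hypotheses:
\begin{itemize}
\item[$(iii)$] (Responsiveness.) For every $z$, with the other prices fixed,
\[
\lim_{p_z\to L_z}Q_z(p)<q_z<\lim_{p_z\to U_z}Q_z(p).
\]
\item[$(iv)$] (Ordering.) The goods can be listed as $z_1=0,z_2,\dots,z_{|\Z|}$ so that each $Q_{z_k}$ is bounded above by a function $\bar Q_{z_k}$ of $p_{z_1},\dots,p_{z_k}$ alone, whose limit as $p_{z_k}\to L_{z_k}$ is less than $q_{z_k}$.\footnote{CCGW state $(iv)$ for $k\ge1$ and use it for $k\ge2$. Theorem \ref{thm:existence} implies their result under either reading.}
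\end{itemize}
With at least two goods, $(iii)$ follows from weak substitutes and \eqref{eq:P} with $S=\{z\}$. Condition $(iv)$ is a real restriction. To see this, take $\Z=\{0,1,2\}$, $E=\R^3$, $q=0$, and $Q_z(p)=\sum_{y}(p_z-p_y)$. Then $e_S(p)=\sum_{z\in S}\sum_{y\notin S}(p_z-p_y)$, and the hypotheses of theorem \ref{thm:existence} hold. However, for any ordering, $Q_{z_2}(p)\to+\infty$ as $p_{z_3}\to-\infty$, so the bound $\bar Q_{z_2}$ required by $(iv)$ does not exist.

\section{Application 1: Matching with Full Assignment}\label{sec:matching}

Let $\X$ and $\Y$ be disjoint, nonempty, finite sets of types, with positive masses $n_x$ and $m_y$ such that $\sum_x n_x=\sum_y m_y$. The mass of $xy$ matches is $M_{xy}(a_x,b_y)$. Everyone is matched when the fixed effects $(a,b)$ satisfy
\begin{equation}\label{eq:matching}
\sum_{y\in\Y}M_{xy}(a_x,b_y)=n_x\quad(x\in\X),\qquad
\sum_{x\in\X}M_{xy}(a_x,b_y)=m_y\quad(y\in\Y).
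\end{equation}

\begin{assumption}\label{ass:matching}
Each $M_{xy}:\R^2\to\R$ is continuous and nondecreasing. With either argument fixed, it tends to $0$ as the other tends to $-\infty$, and to $+\infty$ as the other tends to $+\infty$.
\end{assumption}

\begin{corollary}\label{cor:matching}
Under assumption \ref{ass:matching}, for every reference type $0\in\Y$ and every $\pi\in\R$, system \eqref{eq:matching} has a solution with $b_0=\pi$.
\end{corollary}

\begin{proof}
The proof is in appendix \ref{app:matching}.
\end{proof}

CCGW obtain this conclusion for strictly increasing $M_{xy}$ in proving their corollary 3. The step in which they order the types and construct the bounds $\bar Q$ can now be omitted.

\section{Application 2: Discrete Choice}\label{sec:choice}

A consumer with random type $\varepsilon$ obtains utility $\mathcal U_z(\delta_z,\varepsilon)\in\R$ from good $z$, where $\delta\in\R^\Z$. Let $\sigma_z(\delta)$ be the probability that she strictly prefers $z$ to every other good.

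\begin{assumption}\label{ass:choice}
Each $\mathcal U_z$ is measurable in $\varepsilon$ and, for every $\varepsilon$, is a continuous nondecreasing map of $\R$ onto $\R$ in $\delta_z$. At every $\delta$, ties between distinct goods have probability zero.
\end{assumption}

\begin{corollary}\label{cor:choice}
Under assumption \ref{ass:choice}, for all positive shares $(s_z)_{z\in\Z}$ summing to one and every $\pi\in\R$, there exists $\delta$ with $\sigma(\delta)=s$ and $\delta_0=\pi$.
\end{corollary}

\begin{proof}
The proof is in appendix \ref{app:choice}.
\end{proof}

Assumption \ref{ass:choice} differs from the conditions in section 4 of CCGW. The corollary is meant only as an illustration. Results of this kind go back to Berry (1994), whose argument extends to non-additive models, as Bonnet et al.\ (2022) point out.

\section{Conclusion}\label{sec:conclusion}

For a continuous, balanced supply system on a product of open intervals, weak and pivotal substitutes give an equilibrium at every price of the reference good. The proof is one extremal argument applied twice. It concerns existence only. For uniqueness under connected strict substitutes, and for computation, we refer to Berry, Gandhi, and Haile (2013) and to CCGW.

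\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{2pt}}
\item Berry, S. T. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics}, 25(2), 242--262.
\item Berry, S., Gandhi, A., \& Haile, P. (2013). Connected substitutes and invertibility of demand. \emph{Econometrica}, 81(5), 2087--2111.
\item Bonnet, O., Galichon, A., Hsieh, Y.-W., O'Hara, K., \& Shum, M. (2022). Yogurts choose consumers? Estimation of random-utility models via two-sided matching. \emph{Review of Economic Studies}, 89(6), 3085--3114.
\item Chen, L., Choo, E., Galichon, A., \& Weber, S. (2023). Existence of a competitive equilibrium with substitutes, with applications to matching and discrete choice models. arXiv:2309.11416.
\item Gaubert, S., \& Gunawardena, J. (2004). The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Transactions of the American Mathematical Society}, 356(12), 4931--4950. arXiv:math/0105091.
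\item Murota, K., Shioura, A., \& Yang, Z. (2016). Time bounds for iterative auctions: A unified approach by discrete convex analysis. \emph{Discrete Optimization}, 19, 36--62.
\item Perron, O. (1923). Eine neue Behandlung der ersten Randwertaufgabe f\"ur $\Delta u=0$. \emph{Mathematische Zeitschrift}, 18, 42--54.
\item Rheinboldt, W. C. (1970). On $M$-functions and their application to nonlinear Gauss--Seidel iterations and to network flows. \emph{Journal of Mathematical Analysis and Applications}, 32, 274--307.
\item Tamir, A. (1974). Minimality and complementarity properties associated with $Z$-functions and $M$-functions. \emph{Mathematical Programming}, 7, 17--31.
\end{list}

\clearpage
\appendix

\section{Additional Results}\label{app:additional}

\begin{proposition}\label{prop:pass}
Let $E=\prod_{z\in\Z}(L_z,U_z)$, and let $e:E\to\R^\Z$ be continuous and satisfy \eqref{eq:W} and \eqref{eq:P}. For every $u\in E$:

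$(i)$ there is $v\in E$ with $v_0=u_0$ and $0\le e_z(v)\le\max\{e_z(u),0\}$ for all $z\ne0$;

$(ii)$ there is $w\in E$ with $w_0=u_0$ and $\min\{e_z(u),0\}\le e_z(w)\le0$ for all $z\ne0$.
\end{proposition}

\begin{proof}
The proof is in appendix \ref{app:prop}.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:pass}}\label{app:prop}

\underline{Part $(i)$.} We maximize the sum of prices over the set
\[
K=\bigl\{p\in E:\ p\ge u,\ \ p_0=u_0,\ \ (p_z-u_z)\,e_z(p)\le0\text{ for all }z\bigr\},
\]
which contains $u$.

\underline{Step 1: $K$ is compact.} Any sequence in $K$ has a subsequence $(p^n)$ that converges, in the extended reals, to some $\bar p\in\prod_z[u_z,U_z]$. Let $S=\{z:\bar p_z=U_z\}$, and note that $0\notin S$. Suppose that $S$ is nonempty, and fix $r_z\in(\bar p_z,U_z)$ for each $z\notin S$. For large $n$ we have $p^n_z>u_z$ for $z\in S$ and $p^n_z\le r_z$ for $z\notin S$. Hence, for large $n$,
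\begin{equation}\label{eq:escape}
0\ \ge\ e_S(p^n)\ \ge\ e_S(p^n_S,r_{-S})\ >\ 0,
\end{equation}
by the definition of $K$, by \eqref{eq:W}, and by \eqref{eq:P}, respectively. This contradiction shows that $S$ is empty. Thus $\bar p\in E$, and $\bar p\in K$ by continuity of $e$.

\underline{Step 2: a maximizer satisfies both bounds.} Let $v$ maximize $\sum_z p_z$ over $K$, and fix $z\ne0$.

Suppose that $e_z(v)<0$, and raise $v_z$ slightly. The new vector is still in $E$, and $e_z$ is still negative. For each $y\ne z$, the factor $v_y-u_y\ge0$ is unchanged and $e_y$ does not increase, by \eqref{eq:W}. The new vector is therefore in $K$, contrary to maximality. Hence $e_z(v)\ge0$.

If $v_z>u_z$, then $e_z(v)\le0$ because $v\in K$. If $v_z=u_z$, then $e_z(v)\le e_z(u)$ by \eqref{eq:W}. This gives the upper bound.

\underline{Part $(ii)$.} The map $\tilde e(p)=-e(-p)$ on $\prod_z(-U_z,-L_z)$ is continuous and satisfies \eqref{eq:W}. It also satisfies \eqref{eq:P}, whose two lines are exchanged by the change of signs. Part $(i)$, applied to $\tilde e$ at $-u$, gives $\tilde v$ with $\tilde v_0=-u_0$ and
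\[
0\le-e_z(-\tilde v)\le\max\{-e_z(u),0\}\qquad\text{for all }z\ne0.
\]
Take $w=-\tilde v$. \qed

\subsection{Proof of Theorem \ref{thm:existence}}\label{app:thm}

As shown in section \ref{sec:framework}, $e=Q-q$ satisfies \eqref{eq:W} and \eqref{eq:P}. Take any $u\in E$ with $u_0=\pi$. Part $(i)$ of proposition \ref{prop:pass} gives $v$ with $v_0=\pi$ and $e_z(v)\ge0$ for all $z\ne0$. Part $(ii)$, applied at $v$, gives $p^*$ with $p^*_0=\pi$ and
\[
0=\min\{e_z(v),0\}\le e_z(p^*)\le0\qquad\text{for all }z\ne0.
\]
By balance, $e_0(p^*)=0$ as well. Hence $Q(p^*)=q$. \qed

\subsection{Proof of Corollary \ref{cor:matching}}\label{app:matching}

Following CCGW, put $\Z=\X\cup\Y$, $E=\R^\Z$, $p=(-a,b)$, and $q=(-n,m)$, and define
\[
Q_x(p)=-\sum_{y\in\Y}M_{xy}(-p_x,p_y),\qquad Q_y(p)=\sum_{x\in\X}M_{xy}(-p_x,p_y).
\]
This system is continuous and balanced, and it satisfies weak substitutes because each $M_{xy}$ is nondecreasing. To check \eqref{eq:P}, take a nonempty $S\subsetneq\Z$, and set $A=S\cap\X$, $B=S\cap\Y$, and $d=\sum_{x\in A}n_x-\sum_{y\in B}m_y$. Then
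\[
e_S(p)=\sum_{x\in\X\setminus A}\ \sum_{y\in B}M_{xy}(-p_x,p_y)-\sum_{x\in A}\ \sum_{y\in\Y\setminus B}M_{xy}(-p_x,p_y)+d.
\]

As the prices in $S$ tend to $+\infty$, each term of the first double sum tends to $+\infty$ and each term of the second tends to $0$. Thus $e_S\to+\infty$, unless $A=\X$ or $B=\emptyset$. In those cases $e_S\to d$, and $d>0$ because $S$ is nonempty and proper.

As the prices in $S$ tend to $-\infty$, the two sums exchange roles. Thus $e_S\to-\infty$, unless $A=\emptyset$ or $B=\Y$, in which cases $e_S\to d<0$. Theorem \ref{thm:existence} now applies. \qed

\subsection{Proof of Corollary \ref{cor:choice}}\label{app:choice}

Take $E=\R^\Z$, $Q=\sigma$, and $q=s$. Since ties have probability zero, the $\sigma_z$ sum to one, and they are continuous by dominated convergence. Weak substitutes holds because each $\mathcal U_z$ is nondecreasing in $\delta_z$. For nonempty $S\subsetneq\Z$,
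\[
\sum_{z\in S}\sigma_z(\delta)=\Pr\Bigl(\max_{z\in S}\mathcal U_z(\delta_z,\varepsilon)>\max_{z\notin S}\mathcal U_z(\delta_z,\varepsilon)\Bigr).
\]
Each $\mathcal U_z(\cdot,\varepsilon)$ is nondecreasing and onto $\R$. By dominated convergence, this probability therefore tends to $1$ as the coordinates of $\delta_S$ tend to $+\infty$, and to $0$ as they tend to $-\infty$. Since $0<\sum_{z\in S}s_z<1$, property \eqref{eq:P} holds, and theorem \ref{thm:existence} applies. \qed

\end{document}
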